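# How likely is a tokenization under BPE dropout?

Claude

*Autonomous unpublished manuscript*

## Abstract

BPE dropout turns a deterministic tokenizer into a random one. A language model that fits its output perfectly divides the probability of each string among tokenizations exactly as the tokenizer does. Drawing a tokenization is easy, and we ask how hard it is to compute the probability of one. For the sampler used in SentencePiece, we give an exact algorithm with $n\cdot L^{O(\log L)}$ arithmetic operations, where $n$ is the length of the string and $L$ that of the longest token. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant, even for the canonical tokenization. Approximation can save at most a factor $O(\log\log L)$ in the exponent. We then show that the answer depends on when the coins are flipped. With fresh coins in every round, as originally published, the probability is NP-hard to approximate within $2^{n^{2-\varepsilon}}$. With one coin per merge rule, it is #P-hard to compute.

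## 1 Introduction

A language model spreads the probability of a string over exponentially many tokenizations. Geh et al. (2024) proved that maximizing and summing over them are hard for general autoregressive models. They found that the *canonical* tokenization, the one returned by Byte-Pair Encoding (BPE), usually holds almost all of the mass. They also remarked that training with BPE dropout (Provilkov et al., 2020), which skips merges at random, should move mass to the other tokenizations.

How much mass, and to which ones? Let $q(v\mid x)$ be the probability that dropout tokenizes the string $x$ as $v$. If texts have distribution $D$, a perfectly fitted model gives the complete token sequence $v$ the probability
$$P(v)=D(x)\,q(v\mid x).$$
The share held by the canonical tokenization $v^*$ is then $q(v^*\mid x)$. The same function is needed to use dropout as an importance sampling proposal. The weight $P(v)/q(v\mid x)$ has zero variance for a perfectly fitted model, so a single sample gives the marginal probability of $x$.

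In this paper we determine how hard it is to evaluate $q$. The answer depends on two details that are rarely stated: when the coins are flipped, and whether a token can be produced by more than one rule.

| Coins are flipped | One rule per token | Several rules per token |
|---|---|---|
| once per occurrence | polynomial time | $L^{\Theta(\log L)}$, under ETH |
| once per rule | polynomial time | #P-hard |
| afresh in each round | NP-hard to approximate | NP-hard to approximate |

*Table 1: **The cost of computing $q(v\mid x)$.** Polynomial factors are omitted.*

The upper right entry is our main result. It describes SentencePiece (Kudo and Richardson, 2018), the library behind the Llama2 and Gemma tokenizers. A token there can have exponentially many merge trees, and neighboring trees interact. We show that a path of logarithmic length through each tree separates these interactions. Conversely, that much room suffices to carry a truth assignment of $\Theta(\log^2 L)$ bits across a token.

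**Contributions.** We show that: (i) with one coin per occurrence, $q$ can be computed exactly in quasi-polynomial time; (ii) under ETH this is optimal, and nearly so for approximation, even for the probability that a single vocabulary word survives dropout intact; and (iii) the other two ways of flipping coins lead to NP-hard and #P-hard problems.

## 2 Related Work

The unigram tokenizer (Kudo, 2018) has explicit probabilities, which Cao and Rimell (2021) use to estimate marginals. Chirkova et al. (2023) and Geh et al. (2024) build their proposals from the model instead. The distribution of BPE dropout has been studied through small worked examples and by sampling (Cognetta et al., 2024; Steger et al., 2026). We know of no earlier exact method better than enumeration, and of no lower bound. The hardness proofs of Geh et al. place a formula inside the language model, so they do not apply to a tokenizer.

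Without dropout, canonicity can be tested on adjacent tokens by comparing the facing sides of their merge trees (Vieira et al., 2025; see Berglund and van der Merwe, 2023, for the semantics of BPE). Lemma A.1 is a counting version of that test. Our algorithm combines it with the inside algorithm (Baker, 1979) and the light edges of Sleator and Tarjan (1983). Our main lower bound uses the expansion of Fortuin and Kasteleyn (1972) and polynomial interpolation (Valiant, 1979). Its layout, a grid of logarithmic height drawn across a tree, also underlies the $n^{\Theta(\log n)}$ bounds for hyperbolic graphs of Kisfaludi-Bak (2020).

## 3 BPE Dropout Defines Three Distributions

A *merge table* is a finite set of ranked *rules*. A rule is a pair of tokens and produces their concatenation. The *tokens* are the characters and the strings produced by rules. We call a table:

- *simple* if each token is produced by at most one rule, as in Sennrich et al. (2016);
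- *closed* if the tokens are ranked and every split of a token into two tokens is a rule with that token's rank, as in SentencePiece;
- *ordered* if every rule has larger rank than all rules that produce its two parts.

Fix a string $x$ with cut points $0,\dots,n$. A *candidate* is a triple $i<k<j$ such that $(x_{i:k},x_{k:j})$ is a rule. Sort the candidates by rank and then lexicographically, and call their positions $1,2,\dots$ in this list their *priorities*.

BPE maintains a partition of $x$ into pieces, starting from characters. A candidate is *available* if its two parts are pieces. BPE repeatedly merges the available candidate of smallest priority.

**Definition 3.1 (Dropout Distributions).** Fix a rational $p\in(0,1)$.

- *Per occurrence*, $q_{\rm occ}$. Examine the available candidate of smallest priority. With probability $p$ discard it, making it unavailable for good, and otherwise merge it. Stop when none is available.
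- *Per rule*, $q_{\rm rule}$. Delete each rule independently with probability $p$, then run BPE.
- *Per round*, $q_{\rm round}$. In each round, skip each available candidate independently with probability $p$ and merge the first one not skipped. Stop if there is none.

The first is how SentencePiece samples. The second is the literal reading of the description in Geh et al. (2024). The third is Algorithm 1 of Provilkov et al. (2020). They differ already on `abab` with the single rule `(a,b)`, where `[ab,ab]` has probability $(1-p)^2$, $1-p$ and $(1-p^2)(1-p)$ respectively.

**Problem 3.2 (Dropout Probability).** Given a merge table, a string $x$ and a tokenization $v$ of $x$, compute $q(v\mid x)$.

All our results hold for every fixed $p$. We write $L$ for the length of the longest token of $v$, and logarithms are to base two.

A *derivation* of $v$ is a forest of binary trees whose leaves are the characters of $x$, whose internal nodes are candidates, and whose roots spell the tokens of $v$. Exactly one per-occurrence run produces a given derivation $F$: the run that merges an examined candidate if and only if it belongs to $F$. We call the candidates discarded in this run the *conflicts* of $F$. Every derivation has $n-|v|$ merges, so
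$$q_{\rm occ}(v\mid x)=(1-p)^{\,n-|v|}\sum_{F\text{ deriving }v}p^{\,\mathrm{conf}(F)},\tag{1}$$
where $\mathrm{conf}(F)$ counts the conflicts. A derivation without conflicts is the run of plain BPE.

**Proposition 3.3.** *For simple tables, $q_{\rm occ}$ and $q_{\rm rule}$ are computable in polynomial time, and so is the most likely tokenization under $q_{\rm occ}$.*

*Proof.* (Sketch) There is at most one derivation, and its weight in (1) factors over adjacent tokens. See Appendix A. ∎

Closed tables are generally not simple. With tokens `ab`, `bc`, `abc` in this order, dropping `ab` leaves a second route to `abc`, whose probability is $(1-p)^2(1+p)$. In general, (1) has exponentially many terms even for a single token.

## 4 Computing the Probability Takes Quasi-Polynomial Time ...

Equation (1) resembles a sum over parse trees. However, the conflicts between two subtrees depend on the whole rightmost path of one and the whole leftmost path of the other. An inside algorithm that remembers these paths has exponentially many states. We can avoid remembering them.

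**Theorem 4.1.** *For every merge table, after polynomial-time preprocessing, $q_{\rm occ}(v\mid x)$ can be computed exactly with $n\cdot L^{O(\log L)}$ arithmetic operations on rationals of polynomial bit length.*

*Proof.* (Sketch) Walk down a tree, always entering the shorter child. This takes at most $\log L$ steps. Given $O(\log L)$ bits about each step, the leftmost and rightmost paths of the tree are independent. We tabulate the total interaction between each two adjacent walks, and these totals satisfy a recurrence of their own. The full proof is in Appendix A. ∎

In particular, the problem is not NP-hard unless all of NP has quasi-polynomial algorithms. Every tokenization has positive probability in (1), so the theorem also makes dropout usable as an unbiased importance sampler for any model.

## 5 ... and That Much Time Is Needed

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\delta m})$ (Impagliazzo and Paturi, 2001).

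Call a table *regular* if it is closed and ordered and every token is the canonical tokenization of its own spelling. Such a vocabulary is what BPE training returns on a corpus of its own tokens with steeply decreasing frequencies.

**Problem 5.1 (Word Survival).** Given a regular table of size $L^{O(1)}$ over a three-letter alphabet and a token $x$ of length $L$, compute $q_{\rm occ}([x]\mid x)$.

Here $[x]$ is the canonical tokenization of $x$.

**Theorem 5.2.** *Assume ETH. There is $c>0$ such that the word survival probability*

*(a) cannot be computed exactly in time $L^{c\log L}$, and*

*(b) cannot be approximated within a factor $2^{L^{1/6}}$ in time $L^{c\log L/\log\log L}$.*

*Proof.* (Sketch) We fix the coarse shape of the merge tree but let each split point move among polynomially many positions, so that it stores $\Theta(\log L)$ bits. Tokens that occur in no derivation of $x$ create a conflict whenever consecutive split points of the same height disagree. Each height thus becomes a noisy wire, and tree edges check clauses across the wires. For (a), we use $\Theta(\log L)$ wires and remove the noise by interpolation. For (b), we suppress it by repeating the conflicts, which leaves room for $\Theta(\log L/\log\log L)$ wires. The full proof is in Appendix B. ∎

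The reductions are deterministic, so randomized ETH gives the same bounds for randomized algorithms.

## 6 Other Coins Make the Problem Hard

Theorem 4.1 works because a coin affects only neighboring pieces. With fresh coins in every round, an unwanted candidate must be skipped again and again while merges take place far away. The order of the merges then matters, even when the derivation is unique.

**Theorem 6.1.** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $q_{\rm round}(v\mid x)$ within a factor $2^{n^{2-\varepsilon}}$, even for simple ordered tables.*

*Proof.* (Sketch) We reduce from minimum feedback arc set. The words of $x$ are copies of vertices. Assembling one word before another costs a fixed number of skips, plus one for each arc that points backwards. The full proof is in Appendix C. ∎

The exponent cannot exceed two, since every nonzero value of $q_{\rm round}$ is at least $2^{-O(n^2)}$.

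A coin shared by all occurrences of a rule also couples distant parts of the string.

**Theorem 6.2.** *Computing $q_{\rm rule}(v^*\mid x)$ is #P-hard, even for regular tables whose tokens have at most three characters.*

*Proof.* (Sketch) A token with two derivations acts as an edge between two rules, and we count independent sets in a bipartite graph. The full proof is in Appendix C. ∎

## 7 Conclusion

Three procedures go by the name of BPE dropout. All are easy to sample, but their probabilities differ sharply in complexity. With one coin per occurrence and one rule per token, the probability factors over adjacent tokens. Allowing every split of a token raises the cost to $L^{\Theta(\log L)}$ under ETH, and flipping fresh coins makes even crude approximation NP-hard. When tokenization probabilities are needed, for example as importance weights, these results favor one coin per occurrence.

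## 8 Limitations

Our bounds are worst-case and asymptotic. Deployed tokens are short, and we have not compared Theorem 4.1 with enumeration in practice. For approximation, a factor $\log\log L$ remains between the upper and lower exponents.

Theorems 6.1 and 6.2 use growing alphabets, and Theorem 6.1 uses tokens that plain BPE never outputs. The lower bounds concern the probability of a given tokenization. They do not concern the marginal of an exactly fitted model, which can in principle be read off the all-characters tokenization. Beyond Proposition 3.3, we leave the most likely tokenization open.

## A The Algorithm

We do not assume that the table is ordered, because closed tables need not be.

### A.1 Which candidates are examined

Fix a derivation and its run. A node *appears* when it becomes a piece, and it *lives* until its parent appears. Let $\tau(T)$ be the largest priority in the subtree of $T$, with $\tau(T)=0$ for a leaf. Disjoint nodes have equal $\tau$ only if both are leaves.

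Until $T$ appears, a lowest missing node of its subtree is available. Therefore:

> (∗) Until $T$ appears, every examined candidate has priority at most the largest priority of a missing node in the subtree of $T$.

In particular, if $A$ and $B$ are disjoint and $\tau(A)<\tau(B)$, then $A$ appears before the node of priority $\tau(B)$ is examined.

Suppose $A$ and $B$ are adjacent, in either order, and form a candidate of priority $r$. Define
$$\mathrm{wait}(A,B)=\begin{cases}\max\{r,\tau(B)\}&\text{if }\tau(B)>\tau(A),\\ r&\text{otherwise.}\end{cases}$$
This is the largest priority among that candidate and the nodes in the subtree of $B$ that are missing when $A$ appears. The *deadline* of a node $A$ with sibling $A'$ is $\mathrm{dl}(A)=\mathrm{wait}(A,A')$. Applying (∗) to the parent gives:

> (∗∗) The largest priority examined while $A$ lives is exactly $\mathrm{dl}(A)$.

**Lemma A.1.** *Fix an inner cut point. Let $A_1\supset A_2\supset\cdots$ be the nodes that end there and $B_1\supset B_2\supset\cdots$ the nodes that start there. Put $d_1=e_1=\infty$, and $d_s=\mathrm{dl}(A_s)$, $e_t=\mathrm{dl}(B_t)$ for $s,t\ge2$. A candidate formed by $A_s$ and $B_t$ is examined if and only if*
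$$\mathrm{wait}(A_s,B_t)<d_s\quad\text{and}\quad\mathrm{wait}(B_t,A_s)<e_t.\tag{2}$$

*Proof.* Write $A=A_s$ and $B=B_t$. If the candidate is examined, then priority $\mathrm{wait}(A,B)$ is examined while $A$ lives. For $s\ge2$, (∗∗) gives $\mathrm{wait}(A,B)\le d_s$. The inequality is strict because the candidate of priority $d_s$ lies entirely left of the cut point, and the other does not. The second inequality is symmetric.

Conversely, assume (2). If $s=t=1$, the nodes are siblings or consecutive roots, and the candidate is examined.

Otherwise, by symmetry, we may assume that $s\ge2$ and that the parent of $B$, if any, appears after the parent of $A$. (If $t=1$, a parent of $B$ is a proper ancestor of the parent of $A$.) Consider the moment when priority $d_s$ is examined. At that moment $A$ lives. If $B$ had not yet appeared, then $\tau(B)>\tau(A)$, so $\tau(B)\le\mathrm{wait}(A,B)<d_s$, contradicting (∗). Hence both nodes live. Their candidate has priority less than $d_s$, so it has already been examined. ∎

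### A.2 A product over cut points

Let $A$ and $B$ be trees on adjacent spans, with $A$ on the left. Consider the pairs made of a node on the rightmost path of $A$ and a node on the leftmost path of $B$. Let $K_{d,e}(A,B)$ be $p$ to the number of such pairs that form a candidate and satisfy (2), where now $d_1=d$ and $e_1=e$. Write $K=K_{\infty,\infty}$ and $\theta=(1-p)/p$.

For a tree $T$ with children $T^-$ and $T^+$, define
$$\omega(\text{leaf})=1,\qquad\omega(T)=\theta\,\omega(T^-)\,K(T^-,T^+)\,\omega(T^+).$$
By Lemma A.1, the factors $K$ charge $p$ for each examined candidate. The factor $\theta$ corrects this to $1-p$ for each merged one. So a derivation with trees $T_1,\dots,T_m$ has probability
$$\prod_{i=1}^m\omega(T_i)\prod_{i=1}^{m-1}K(T_i,T_{i+1}).\tag{3}$$

Let $w\in\{1,p\}$ be the contribution of the pair of roots to $K_{d,e}(A,B)$. Then
$$K_{d,e}(A,B)=w\cdot\begin{cases}K_{\mathrm{dl}(A^+),\,e}(A^+,B)&\text{if }\tau(A)>\tau(B),\\ K_{d,\,\mathrm{dl}(B^-)}(A,B^-)&\text{if }\tau(A)<\tau(B),\\ 1&\text{if both are leaves.}\end{cases}\tag{4}$$
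Indeed, in the first case the omitted pairs are $(A,B_t)$ with $t\ge2$. They fail (2), because $\mathrm{wait}(B_t,A)\ge\tau(A)>\tau(B)\ge e_t$. The second case is symmetric.

**Proof of Proposition 3.3.** In a simple table each token has one tree, so (3) is $q_{\rm occ}(v\mid x)$. Each factor involves at most two adjacent tokens. The Viterbi algorithm, with the span of the last token as its state, therefore maximizes it.

A per-rule run is a per-occurrence run that discards exactly the examined candidates whose rules were deleted. It produces the derivation of $v$ if and only if the set $R$ of rules used in that derivation is kept and the set $R'$ of rules of its conflicts is deleted. The probability is $(1-p)^{|R|}p^{|R'|}$ if these sets are disjoint, and zero otherwise. ∎

### A.3 Light paths

The *header* of an internal node $T$ consists of its candidate, $\tau(T^-)$ and $\tau(T^+)$. The header of a leaf is its position. A header determines the span of $T$, the value $\tau(T)$, and the deadlines of both children.

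The *left spine* and *right spine* of a tree are the lists of headers on its leftmost and rightmost paths. Its *light path* is the list of headers obtained by always entering the shorter child, going left on ties. Note that $K_{d,e}(A,B)$ depends only on the right spine of $A$ and the left spine of $B$.

For each light path $c$ we define a function $\lambda_c$ on left spines and a function $\rho_c$ on right spines. For light paths on adjacent spans, set
$$G_{d,e}(c,c')=\sum_{R,\Lambda}\rho_c(R)\,K_{d,e}(R,\Lambda)\,\lambda_{c'}(\Lambda),\qquad G=G_{\infty,\infty}.$$

The definition is by induction on the length of the span. For a leaf, both functions are the indicator of its only spine. Otherwise write $c=(h,\tilde c)$, where $h$ is the root header. Let $C^-$ and $C^+$ be the sets of light paths whose span and $\tau$ are those that $h$ prescribes for the left and right child. For $c^-\in C^-$ and $c^+\in C^+$, put
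$$\begin{aligned}&a(c,c^-)=\mathbf 1[c^-=\tilde c],&&b(c,c^+)=\theta\,G(\tilde c,c^+)&&\text{if the path goes left,}\\&a(c,c^-)=\theta\,G(c^-,\tilde c),&&b(c,c^+)=\mathbf 1[c^+=\tilde c]&&\text{if it goes right.}\end{aligned}$$
The two functions vanish on spines that do not begin with $h$, and
$$\lambda_c(h,\Lambda)=\sum_{c^-}a(c,c^-)\lambda_{c^-}(\Lambda),\qquad\rho_c(h,R)=\sum_{c^+}b(c,c^+)\rho_{c^+}(R).\tag{5}$$

**Lemma A.2.** *The sum of $\omega(T)$ over the trees with light path $c$, left spine $\Lambda$ and right spine $R$ equals $\lambda_c(\Lambda)\rho_c(R)$.*

*Proof.* This is clear for leaves. Let $c=(h,\tilde c)$ go left. A tree with this light path consists of any left subtree with light path $\tilde c$ and any right subtree with light path in $C^+$. By induction, the trees with spines $(h,\Lambda)$ and $(h,R)$ have total weight
$$\theta\sum_{c^+}\sum_{R',\Lambda'}\lambda_{\tilde c}(\Lambda)\rho_{\tilde c}(R')\,K(R',\Lambda')\,\lambda_{c^+}(\Lambda')\rho_{c^+}(R)=\lambda_{\tilde c}(\Lambda)\sum_{c^+}\theta\,G(\tilde c,c^+)\rho_{c^+}(R).$$
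By (5) this is $\lambda_c(h,\Lambda)\rho_c(h,R)$. The other case is symmetric. ∎

**Proof of Theorem 4.1.** Add a fresh character at each end of $x$ as a token of its own, which does not change the probability. Summing (3) with Lemma A.2 gives
$$q_{\rm occ}(v\mid x)=\sum_{c_0,\dots,c_{|v|+1}}\ \prod_{i=0}^{|v|}G(c_i,c_{i+1}),\tag{6}$$
where $c_i$ ranges over the light paths on the span of the $i$th token. This is a product of matrices.

We compute $G$ without storing $\lambda$ or $\rho$. Substituting (4) and (5) into its definition gives
$$G_{d,e}(c,c')=w\cdot\begin{cases}\sum_{c^+}b(c,c^+)\,G_{d',e}(c^+,c')&\text{if }\tau(c)>\tau(c'),\\ \sum_{c^-}a(c',c^-)\,G_{d,e'}(c,c^-)&\text{if }\tau(c)<\tau(c'),\\ 1&\text{if both are leaves.}\end{cases}$$
Here $d'$ is the deadline of the right child of $c$, and $e'$ is that of the left child of $c'$. These and $w$ are determined by $d$, $e$ and the two root headers. Every entry on the right, including those inside $a$ and $b$, has smaller total span. So the table can be filled in order of total span.

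We only need spans that lie inside a token of $v$, which gives $O(nL^2)$ adjacent pairs. A token contains fewer than $L^3$ candidates, so each of $d$, $e$ and $\tau$ takes at most $L^3$ values. A span thus has at most $L^7$ headers. A light path has at most $\log L$ internal nodes, so a span has at most $L^{7\log L}$ light paths, and they can be listed bottom-up. The table and (6) together take $n\cdot L^{O(\log L)}$ operations.

Each entry is a polynomial in $p$ and $\theta$ of degree $O(L^2)$. Its coefficients are nonnegative integers with sum at most $16^L$, since a span has at most $4^L$ trees. Hence all numbers have polynomial bit length. ∎

## B The Matching Lower Bound

In an ordered table, a new candidate has larger priority than the merge that made it available. Candidates are therefore examined in increasing order, which gives:

> (†) The conflicts of a derivation are the candidates formed by two adjacent nodes that have smaller priority than the parent of each. A root imposes no condition.

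### B.1 Construction

Take a 3-CNF formula with $C$ distinct clauses whose variables form $k\ge2$ groups of $s$, numbered $0,\dots,k-1$. The construction has integer parameters $\beta\ge2$ and $R_1,R_2\ge1$. Put $Z=\beta^{2k}$.

**Zones and wires.** The string consists of *zones* $0,\dots,Z$. The *level* $\nu(z)$ is the largest $\ell\le2k$ with $\beta^\ell\mid z$. A zone is *free* if its level is less than $k$, and $U$ is the number of free zones. *Wire* $\ell$, for $\ell<k$, is the sequence of zones of level $\ell$ from left to right.

A free zone $z$ lies in *column* $\lfloor z/\beta^k\rfloor$, and column $j$ checks clause $j\bmod C$. For $a\in\{0,1\}^s$, let $\mathrm{sat}(z,a)$ indicate whether assigning $a$ to group $\nu(z)$ makes a literal of that clause true.

The *predecessor* of a free zone $z$ of level $\ell\ge1$ is $z-\beta^{\ell-1}$. It has level $\ell-1$ and lies in the same column. Distinct zones have distinct predecessors.

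**Values.** A *label* is a tuple
$$(a,g,f,h)\in\{0,1\}^s\times[R_1]\times\{0,1\}\times[R_2],$$
with *signal* $(a,g)$ and *flag* $f$. Number the labels $1,\dots,N$.

Every zone may take the value $\bot$. A free zone may also take any label, subject to $f=\mathrm{sat}(z,a)$ at level $0$ and $f=1$ at level $k-1$.

**The string.** For now all characters are distinct. Zones $0$ and $Z$ have one character each, and the other zones have $2N+3$. Each value names a cut point in its zone: label $i$ names offset $2i$, and $\bot$ names offset $2N+2$. In zones $0$ and $Z$, the value $\bot$ names the start and the end of $x$ respectively.

For $z<z'$, let $\langle z,y;z',y'\rangle$ be the substring between the cut points named by value $y$ of $z$ and value $y'$ of $z'$. Its *type* is $(z,z')$ and its *width* is $z'-z$.

**The skeleton.** The *skeleton* is a binary tree of types with root $(0,Z)$ and leaves $(z,z+1)$. Its internal nodes are
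$$(u,\ u+t\beta^\ell)\qquad\text{for }0\le\ell<2k,\quad 0\le u<Z,\quad\beta^{\ell+1}\mid u,\quad2\le t\le\beta,$$
and such a node splits at $u+(t-1)\beta^\ell$. No zone strictly inside a skeleton type has higher level than either endpoint.

A *crossing* is a pair $(\ell,u)$ with $\ell<k$, $0<u<Z$ and $\beta^{\ell+1}\mid u$. Its *decoy types* are
$$(u-\beta^\ell,\ u+t\beta^\ell)\qquad\text{for }1\le t<\beta.$$
In a decoy type, the inner zone $u$ has higher level than both endpoints.

**The vocabulary.** The *local* tokens are the proper prefixes and proper suffixes of the zones. The *long* tokens are of two kinds.

- *Blocks* are all the strings $\langle z,y;z',y'\rangle$ of skeleton type, with two exceptions. Both apply only when $y$ and $y'$ are labels. We omit the block if $\nu(z)=\nu(z')$ and the signals differ. We also omit it if $z$ is the predecessor of $z'$ and $f'\ne f\vee\mathrm{sat}(z',a')$.
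- *Decoys* are the strings $\langle z,y;z',y'\rangle$ of decoy type in which $y$ and $y'$ are labels with different signals.

Rank the prefixes first and the suffixes next, each by increasing length. Then rank the long tokens by increasing width, with decoys before blocks of equal width. Take the closed table of this vocabulary.

An assignment of values to all zones is *valid* if every skeleton node gives a block. Two consecutive zones of a wire either form a skeleton type or are the zones $u\pm\beta^\ell$ of a crossing. A zone and its predecessor always form a skeleton type.

### B.2 Derivations and their weights

**Lemma B.1.** *The table is ordered, and the derivations of $[x]$ correspond one-to-one to the valid assignments.*

*Proof.* A token that lies inside a zone and touches neither border is a single character. So a prefix splits only into a shorter prefix and a character, and similarly for suffixes.

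Now consider a split of a long token of type $(z,z')$ into two tokens. There are three cases.

1. The cut is at a zone border. No long token starts or ends at an inner border, so both parts are local and $z'=z+1$.
2. The cut is strictly inside zone $z$ or zone $z'$. The short part is then a single character, so the long part has an end at an odd offset. This is impossible.
3. The cut is strictly inside a zone between $z$ and $z'$. Both parts are then long and have smaller width.

Hence the table is ordered.

Suppose the token in case 3 is a block. Each part shares an endpoint with it, and that endpoint has level at least that of every inner zone. So neither part is a decoy. Two skeleton nodes that partition a third are its children. A derivation of $[x]$ therefore follows the skeleton, chooses one value in each zone, and is determined by these values. Conversely, every valid assignment gives a derivation. ∎

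For a valid assignment $y$, let $\mathrm{lab}(y)$ be the number of labelled zones. Let $\mathrm{dis}(y)$ be the number of decoy types whose endpoints have labels with different signals.

**Lemma B.2.** *The derivation of $y$ has $\mathrm{lab}(y)+\mathrm{dis}(y)$ conflicts. The table is regular.*

*Proof.* Apply (†) to two adjacent nodes that are not siblings, according to the token they form.

- *A prefix.* The left node must be the whole part of a zone before its chosen cut point, and the right node the next character. Their union is a proper prefix exactly when the zone is labelled. It then precedes both parents. This gives one conflict per labelled zone.
- *A suffix.* The left node must be the character just before a chosen cut point. Its parent is a prefix and comes earlier, so there is no conflict.
- *A block.* For width one, at least one node has a local parent, which comes earlier. For larger width the nodes would be siblings.
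- *A decoy of the crossing $(\ell,u)$.* The nodes must meet in zone $u$, since otherwise one of them would have an inner zone of higher level than one of its endpoints. So their types are $(u-\beta^\ell,u)$ and $(u,u+t\beta^\ell)$. Their parents are blocks of widths $\beta^{\ell+1}$ and $(t+1)\beta^\ell$. The decoy has width $(t+1)\beta^\ell$, so it precedes both. This gives $\mathrm{dis}(y)$ conflicts.

For regularity, we give each token a derivation without conflicts. Local tokens clearly have one. In a long token, assign $\bot$ to every inner zone and follow the skeleton, first splitting at $u$ if the token is a decoy. Every smaller block required has an endpoint with value $\bot$, so it exists. The two end zones are truncated at their cut points and cause no conflict. Only they can be labelled, so no smaller decoy can be formed. The four cases above then leave no conflict. ∎

**Three letters.** Replace each character by `#` followed by a distinct binary word of fixed logarithmic length. Add the prefixes of these codewords as tokens, ranked first by increasing length.

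A codeword prefix splits only into a shorter prefix and a bit. An encoded token with two or more codewords splits only between codewords. Indeed, a right part that does not start with `#` is a single bit, and the remaining left part is then not a token. So derivations, conflicts and regularity are all preserved.

The final string has length $L=O(ZN\log(ZN))$, and the table can be built in time polynomial in $L$. By (1),
$$q_{\rm occ}([x]\mid x)=(1-p)^{L-1}S,\qquad S=\sum_{y\text{ valid}}p^{\,\mathrm{lab}(y)+\mathrm{dis}(y)}.\tag{7}$$

We will use one more observation. Suppose all free zones of a column are labelled and each wire is constant in that column. The flags are then determined, and a flag at level $k-1$ is the disjunction of $\mathrm{sat}$ over all $k$ groups. So the requirement that this flag be $1$ says exactly that the wires satisfy the column's clause.

### B.3 Proof of Theorem 5.2(a)

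Take $\beta=2$ and $s=k$, padding the formula to $k^2$ variables. For large $k$, the $2^k$ columns check all $C=O(k^6)$ clauses. The decoy types are now exactly the $U-k$ pairs of consecutive zones on a wire.

Each such pair with two labels contributes to (7) the factor
$$p+(1-p)\,\mathbf 1[\text{the signals agree}].$$
Expand the product of these factors. In each term, the selected indicators group the labelled zones into runs of equal signal. Summing over the components $g$ gives $R_1$ to the number of runs. Summing over the components $h$ gives $R_2^{\mathrm{lab}(y)}$. Validity does not depend on $g$ or $h$, because no skeleton type joins two free zones of equal level when $\beta=2$. Hence $S$ is a polynomial in $R_1$ and $R_2$, of degree at most $U$ in each.

The monomial $R_1^kR_2^U$ arises only when all free zones are labelled and each wire is a single run. By the observation above, its coefficient is
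$$p^U(1-p)^{U-k}\cdot\#\{\text{satisfying assignments}\}.$$
We recover it by interpolation from the instances with $1\le R_1,R_2\le U+1$.

There are $2^{O(k)}$ such instances, each with $L\le2^{7k+o(k)}$. An algorithm with running time $L^{c\log L}$ would therefore solve 3-SAT on $k^2$ variables in time $2^{(49c+o(1))k^2}$. For small $c$ this contradicts ETH. ∎

### B.4 Proof of Theorem 5.2(b)

Pad the formula to $sk$ variables, and take
$$\beta=k^2,\quad s=\lceil k\log k\rceil,\quad\Gamma=8Z\,4^s,\quad R_1=1,\quad R_2=R=\lceil\Gamma/p\rceil.$$
Since $\log\Gamma=O(k\log k)$, we have $p^{\beta-1}\le1/\Gamma$ for large $k$. Also $L\le2^{11s+o(s)}$. The columns contain $J=\lfloor\beta^k/C\rfloor=2^{2s-o(s)}$ disjoint stretches of $C$ consecutive columns.

If the formula is satisfiable, label every free zone according to one satisfying assignment. The components $h$ are arbitrary, so $S\ge(Rp)^U$.

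Suppose it is unsatisfiable. A *fault* of a valid assignment is one of the following:

1. a free zone with value $\bot$;
2. a crossing $(\ell,u)$ at which $u-\beta^\ell$ and all $u+t\beta^\ell$ with $1\le t<\beta$ are labelled, but the signals at $u\pm\beta^\ell$ differ.

In the second case, validity makes the $\beta-1$ signals on the right equal, so the fault adds $\beta-1$ to $\mathrm{dis}(y)$. In a stretch with no fault strictly inside it, every wire is constant and every clause is satisfied. Hence every valid assignment has at least $J$ faults.

Fix a set of $m$ faults, with $m_1$ of the first kind and $m_2$ of the second. Cut the wires at each fault, and also at each crossing that has a $\bot$ among its $\beta-1$ zones on the right. This leaves at most $k+2m$ runs, each with a constant signal. The signals determine all flags except those of zones whose predecessor has value $\bot$, and there are at most $m$ of these. The assignments with exactly these faults thus contribute at most
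$$2^{s(k+2m)}\,2^m\,(Rp)^{U-m_1}\,p^{(\beta-1)m_2}\le(Rp)^U\,2^{sk}\,(2\cdot4^s/\Gamma)^m.$$

There are fewer than $Z$ free zones and fewer than $Z$ crossings, so there are at most $(2Z)^m$ sets of $m$ faults. Therefore
$$S\le(Rp)^U\,2^{sk}\sum_{m\ge J}2^{-m}=(Rp)^U\,2^{sk+1-J}.$$

For large $k$ we have $J-sk-1>2L^{1/6}$, so an approximation within $2^{L^{1/6}}$ decides satisfiability. Finally,
$$L^{c\log L/\log\log L}=2^{O(cs^2/\log s)}=2^{O(c\,sk)},$$
which contradicts ETH for small $c$. ∎

## C Hardness for the Other Coins

### C.1 Proof of Theorem 6.1

Given a directed graph without loops on $m$ vertices, it is NP-hard to compute $\varphi$, the least number of backward arcs over all linear orders of its vertices (Karp, 1972). Repeat every arc $2m^2$ times and number the resulting arcs $1,\dots,E$. Put $w=2E^2$ and $\Lambda=2+E+w$.

**Words.** The string consists of $T$ words for each vertex, so $J=mT$ words in all. All characters are distinct. A word $x_0x_1\cdots x_{\Lambda+1}$ has two kinds of rules:

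- *step* $s$, for $1\le s\le\Lambda$, merges $x_0\cdots x_{s-1}$ with $x_s$;
- *decoy* $s$, for $3\le s\le\Lambda$, merges $x_s$ with $x_{s+1}$.

Steps and decoys with $s>E+2$ are called *late*. The tokenization $v$ splits each word as $[x_0\cdots x_\Lambda,\ x_{\Lambda+1}]$.

**Ranks.** From first to last, the rules are:

1. all late decoys;
2. all steps 1, then all steps 2;
3. a window for each arc $\alpha=1,\dots,E$ in turn, holding the rules with $s=\alpha+2$;
4. all late steps, by increasing $s$.

If arc $\alpha$ goes from $i$ to $j$, its window lists the steps of vertices other than $j$, then the decoys of $i$, then the steps of $j$, and then the remaining decoys. The table is simple and ordered.

A run outputs $v$ exactly when it performs every step and no decoy. No candidate is available afterwards. Such a run is a *schedule*, an interleaving of the $J$ chains of steps. During it, decoy $s$ of a word is available until step $s$ of that word is performed.

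A schedule has probability $(1-p)^{J\Lambda}p^{\rm cost}$. Here the cost counts, over all rounds, the available candidates that precede the step performed. We say that the step *skips* them.

**The cost of two words.** The number of skips within a word does not depend on the schedule. Consider two words $X$ and $Y$, where $X$ performs step $E+2$ first. Let $\mathrm{back}(X,Y)$ count the arcs from the vertex of $Y$ to the vertex of $X$. The following skips are all distinct.

- For each late step of $X$ and each step $s\ge3$ of $Y$, the earlier of the two skips the other's decoy. This gives $w(E+w)$ skips.
- Each of the first $E+2$ steps of $X$ skips all late decoys of $Y$. This gives $(E+2)w$ skips.
- Each late step of $X$ either skips step 1 of $Y$ or has its decoy skipped by that step. This gives $w$ skips.
- Suppose step 2 of $Y$ comes after step $E+2$ of $X$. Then step $\alpha+2$ of $X$ skips the pending step of $Y$ and the decoys of $Y$ in the $\alpha-1$ earlier windows. It skips the decoy of $Y$ in window $\alpha$ exactly when arc $\alpha$ counts towards $\mathrm{back}(X,Y)$. This gives $E(E+1)/2+\mathrm{back}(X,Y)$ skips. In the other case, step 2 of $Y$ skips all $w$ late decoys of $X$, and $w$ is at least that number.

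So the pair costs at least $c_0+\mathrm{back}(X,Y)$, where $c_0$ depends only on $E$. If $X$ finishes before $Y$ starts, the list is complete, except that steps 1 and 2 of $X$ may skip step 1 of $Y$. The pair then costs at most $c_0+\mathrm{back}(X,Y)+2$.

**The total cost.** Order the words by the time of their step $E+2$, and choose one word of each vertex independently and uniformly. The induced order of the vertices has at least $2m^2\varphi$ backward arcs. Taking expectations gives
$$\sum_{X\text{ before }Y}\mathrm{back}(X,Y)\ge T^2\cdot2m^2\varphi=2J^2\varphi.$$
Every schedule therefore costs at least $c_1+2J^2\varphi$, where $c_1$ is $\binom J2c_0$ plus the number of skips within words. Running the words one at a time, grouped by vertex in an optimal order, costs at most $c_1+2J^2\varphi+J^2$.

There are at most $J^{J\Lambda}$ schedules, so
$$p^{\,2J^2\varphi+J^2}\le\frac{q_{\rm round}(v\mid x)}{(1-p)^{J\Lambda}\,p^{c_1}}\le J^{J\Lambda}\,p^{\,2J^2\varphi}.$$
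The denominator is computable in polynomial time. The intervals for different values of $\varphi$ are separated by a factor of at least $p^{-J^2}J^{-J\Lambda}$.

We have $n=J(\Lambda+2)$. With $T=\lceil(\Lambda+2)^{3/\varepsilon}\rceil$, the reduction is polynomial, $J^2\ge n^{2-2\varepsilon/3}$, and $J\Lambda\log J\le n\log n$. For large $n$ the separation exceeds $2^{2n^{2-\varepsilon}}$. An approximation within $2^{n^{2-\varepsilon}}$ therefore determines $\varphi$. ∎

### C.2 Proof of Theorem 6.2

Counting the independent sets of a bipartite graph $H=(V,E)$ is #P-hard (Provan and Ball, 1983). Use a character $a_i$ for each left vertex, a character $c_j$ for each right vertex, and one more character $b$. The further tokens, in order, are all $a_ib$, all $bc_j$, and $a_ibc_j$ for each edge $ij$. Their closed table is regular.

Let $x$ concatenate the words $a_ibc_j$ over all edges. No rule joins two words, and $v^*$ has one token per word.

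Identify the rules $(a_i,b)$ and $(b,c_j)$ with the vertices $i$ and $j$. If both are deleted, the word $a_ibc_j$ stays split. Otherwise exactly one of them is applied in that word. The word is then completed if and only if one further rule, used in no other word, is kept. Hence
$$q_{\rm rule}(v^*\mid x)=(1-p)^{|E|+|V|}\,I_H(\mu),\qquad\mu=\frac p{1-p},$$
where $I_H(\mu)$ is the sum of $\mu^{|S|}$ over the independent sets $S$ of $H$.

Replacing each vertex by $t$ nonadjacent twins keeps the graph bipartite and changes this sum to $I_H\big((1+\mu)^t-1\big)$. The values for $t=1,\dots,|V|+1$ determine the polynomial $I_H$, and so the number $I_H(1)$ of independent sets. ∎
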